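# CONTEXTUAL SWAP REGRET IS GENERICALLY BOUNDED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contextual swap regret is the squared loss an auditor can remove from a forecast record by fitting one affine function to each prediction value. Its worst-case growth over $T$ rounds is $\widetilde\Theta(T^{1/3})$. We show that this growth is exceptional among data distributions. Call a level $p$ separable if a hyperplane divides the contexts with conditional mean above $p$ from those with conditional mean below $p$. We give one forecaster that keeps the worst-case rate and has bounded expected swap regret on every i.i.d. source whose conditional mean almost surely avoids the separable levels. Its normalized multicalibration error is then $O(1/T)$. In context dimension at least two, almost every polynomial perturbation of a smooth regression function satisfies this condition. The bound extends to vector outcomes. It becomes logarithmic when an adaptive adversary chooses from a closed convex family of such sources. We also determine which nondegenerate Lipschitz scalar sources force the cube-root rate. One number $\kappa$ decides. The optimal regret on a known source is $\Theta(T^{1/3})$ if $\kappa<1$, is $o(T^{1/3})$ if $\kappa=1$, and is $\Theta(1/T)$ if $\kappa>1$.

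## 1 INTRODUCTION

A finished forecast record can be audited one prediction value at a time. The auditor collects the rounds on which a value was issued, fits an affine function of the context to their outcomes, and reports the squared loss saved. The total saving is the contextual swap regret (Garg et al., 2024). Anonymous (2026) shows that its worst-case order is $T^{1/3}$, up to logarithms. We study its order on a fixed data distribution.

The exponent $1/3$ comes from a balance that looks unavoidable whenever the conditional mean takes a continuum of values. A grid of $N$ values costs $T/N^2$ in rounding error, and the auditor gains a constant per value by fitting noise. Neither cost requires an adversary or ignorance of the data. Indeed, the lower bound of Anonymous (2026) holds for independent labels with known mean $\mu(x)=x$. Which distributions force this balance?

We prove that very few do. Take contexts uniform on the unit disk and Bernoulli labels with mean

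$$\mu_\varepsilon(x)=\tfrac12+\tfrac14x_1+\varepsilon\|x\|^2 .$$

At $\varepsilon=0$, the optimal expected regret is $\Theta(T^{1/3})$. For every $\varepsilon\in(0,1/8]$, it is $\Theta(1/T)$, so the cumulative regret tends to zero. A single forecaster that knows nothing about the source has bounded regret for every such $\varepsilon$.

The cause is geometric. The accumulated error at a prediction value $p$ defines an affine test. If no hyperplane separates $\{\mu>p\}$ from $\{\mu<p\}$, this test disagrees with the sign of $\mu-p$ on a set of positive probability. Issuing $p$ on that set reduces the error. Such corrections cancel both rounding error and label noise, and a fixed finite set of prediction values then suffices for all horizons.

The paper makes three contributions.

- **Bounded regret on generic sources.** One forecaster has $O(1)$ swap regret and $O(1/T)$ swap multicalibration error whenever the separable levels have probability zero (Theorem 3). No smoothness is required, and outcomes may be vectors. The condition is generic when contexts have more dimensions than outcomes (Proposition 8).
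- **A characterization of the cube-root rate.** For regular scalar sources, regret of order $T^{1/3}$ is necessary exactly when a capacity $\kappa$ is below one. Above one, the optimal horizon exponent is $-1$ (Theorem 6).
- **Guarantees under adversarial influence.** The basic rule is deterministic and tolerates a constant fraction of labels chosen after the forecast is seen (Lemma 2). Adaptive choice within a closed convex family of such sources costs $O(\log T)$ (Theorem 4).

## 2 Background and Motivation

**Worst-case contextual swap regret.** Multicalibration strengthens calibration by testing residuals against functions of the context (Hébert-Johnson et al., 2018). Its swap version is closely tied to swap regret for square loss (Gopalan et al., 2023; Garg et al., 2024). Fishelson et al. (2025) obtain the distribution-weighted rate $\widetilde O(T^{k/(k+2)})$ for $k$-dimensional forecasts without contexts. For scalar forecasts, Luo et al. (2025) add linear comparators, and Anonymous (2026) transfers their rate to the realized record. Hu et al. (2025) and Okoroafor (2026) give cube-root bounds for related objectives and classes. The lower bounds of Collina et al. (2026), Hu et al. (2026), and Anonymous (2026, Theorem 6) use contexts that reveal the label mean. They weigh displacement from that mean against surviving noise. Our lower bound ends with the same comparison, after a new argument locates the part of a general source to which it applies.

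**Rates on easier instances.** Huang et al. (2026) and Liu et al. (2026) adapt to easy sequences, with normalized $\ell_1$ bounds that improve to $\widetilde O(T^{-1/2})$ in the best case. Their easy instances have means close to a constant, or to a score with few values whose thresholds the tests can represent. Our easy sources may have continuously distributed means, and they are easy because the tests cannot represent the thresholds. Globus-Harris et al. (2023) characterize when multicalibration forces Bayes optimality. Lemma 12 is a version of that implication at a single level. Fixing the source before taking asymptotics follows Bousquet et al. (2021).

**Error cancellation and negative drift.** Forecasters can hide earlier calibration errors by deliberate misreporting (Qiao & Valiant, 2021; Haghtalab et al., 2024). Our correction rule is the approachability strategy of Blackwell (1956), in the form familiar from max-weight scheduling (Tassiulas & Ephremides, 1992). It is known that strict slack gives bounded backlogs (Hajek, 1982) and that approachability can occur at rate $1/T$ (Perchet & Mannor, 2013). The new step in our upper bound is that strict slack exists generically, on a finite set of prediction values. Table 1 lists the resulting rates.

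Table 1: **Realized swap regret against affine replacements.** Constants in the last four rows depend on the source or family, and those rows concern expectations.

| Result | Data | Bound in $T$ | Forecaster knows |
|---|---|---|---|
| Anonymous (2026) | Worst oblivious sequence | $\widetilde\Theta(T^{1/3})$ | The horizon |
| Theorem 3 | I.i.d., separable levels null | $O(1)$ | Nothing about the data |
| Theorem 4 | Adaptive choice in a closed convex family of such sources | $O(\log T)$ | The family |
| Theorem 6 | Regular source, $\kappa>1$ | $\Theta(1/T)$ | The source |
| Theorem 6 | Regular source, $\kappa<1$ | $\Theta(T^{1/3})$ | The source and horizon |

## 3 Problem Setting

**Online protocol.** Contexts lie in the closed unit ball $B\subset\mathbb R^d$. Outcomes and forecasts lie in $[0,1]^k$, and $k=1$ is the scalar case. In round $t$, the forecaster sees $x_t$, issues a possibly random $z_t$, and then sees $y_t$. A *source* is a distribution $D$ on $B\times[0,1]^k$. Unless stated otherwise, the pairs $(x_t,y_t)$ are i.i.d. from $D$ and independent of the forecaster's seed. We write $\mu(x)=\mathbb E[y\mid x]$ and let $\nu$ be the law of $\mu(x)$.

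**Comparators and regret.** Put $\tilde x=(x,1)$ and use the Frobenius norm and inner product on $\mathbb R^{k\times(d+1)}$. For a fixed $R\ge\sqrt k$, the class $\mathcal F=\{x\mapsto\theta\tilde x:\|\theta\|\le R\}$ contains all constant forecasts. The rounds with $z_t=p$ form the *bucket* of $p$. Summing over issued values, define

$$\mathrm{SReg}_T=\sum_p\sup_{f\in\mathcal F}\sum_{t:z_t=p}\big[\|p-y_t\|^2-\|f(x_t)-y_t\|^2\big].$$

The residual of a bucket and the total residual are

$$b_p=\sum_{t:z_t=p}(y_t-p)\tilde x_t^\top,\qquad L_T=\sum_p\|b_p\|.$$

Each summand of $b_p$ has norm at most $M=\sqrt{2k}$. The normalized swap multicalibration error is $\mathrm{MC}_{1,T}=RL_T/T$. Any comparator can be written as $p+\theta\tilde x$ with $\|\theta\|\le2R$, and its gain on the bucket is

$$2\langle\theta,b_p\rangle-\sum_{t:z_t=p}\|\theta\tilde x_t\|^2. \tag{1}$$

Hence $0\le\mathrm{SReg}_T\le4RL_T$. Both $\mathrm{SReg}_T$ and $L_T$ are subadditive when the rounds are divided into subsets.

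**Separable levels.** With $a_-=\max\{-a,0\}$, set

$$v_p(x)=(\mu(x)-p)\tilde x^\top,\qquad \gamma(p)=\min_{\|\theta\|=1}\mathbb E\,\langle\theta,v_p(x)\rangle_-,\qquad H=\{p\in[0,1]^k:\gamma(p)=0\}.$$

The function $\gamma$ is continuous, so $H$ is closed. We call its members *separable*. Thus $p$ is separable when some nonzero affine map $f$, called a *separator*, satisfies $\langle f(x),\mu(x)-p\rangle\ge0$ almost surely. Multiplying the context law by a positive weight leaves $H$ unchanged.

**Exact predictors and margins.** An *exact predictor* is a random variable $z\in[0,1]^k$, jointly distributed with $x$, such that $\mathbb E[v_z(x)\mid z]=0$ almost surely. The Bayes predictor $z=\mu(x)$ is one example. A finite set $Z\subset[0,1]^k$ has *margin* $\Gamma>0$ if

$$\mathbb E\min_{p\in Z}\langle\theta_p,v_p(x)\rangle\le-\Gamma\max_{p\in Z}\|\theta_p\|\quad\text{for all }(\theta_p)_{p\in Z}. \tag{2}$$

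A source is *steerable* if some finite set has a positive margin.

## 4 Algorithm and Upper Bound

We first build a set with positive margin, then convert the margin into a residual bound, and finally remove all knowledge of the source. The proofs are in Appendix A.

Each nonseparable value can correct its own bucket at a positive rate. A sufficiently fine grid makes rounding errors smaller than that rate. The rate vanishes near $H$, but the contexts with such means have small total mass. They can all be sent to the one bucket that corrects fastest.

**Lemma 1** (A finite set of values suffices). *Suppose $\nu(H)=0$, and let $\gamma_*=\max_p\gamma(p)$. There is a $\tau\in(0,\gamma_*]$ with $\mathbb P[\gamma(\mu(x))<\tau]\le\gamma_*/(4M)$. For every such $\tau$, some set of $O_k(\tau^{-k})$ values has margin $\tau/2$. For $k=1$, at most $8/\tau$ values are needed.*

Algorithm 1 chooses the value whose predicted increment points most strongly against the current residual. It uses a model $g$ of the regression function, whose accuracy need not improve with $T$.

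> **Algorithm 1** Residual steering
>
> **Input.** finite set $Z$, model $g:B\to[0,1]^k$
> $b_p\leftarrow0$ for every $p\in Z$
> **for** $t=1,2,\ldots$ **do**
> &emsp;observe $x_t$; issue $z_t\in\arg\min_{p\in Z}\langle b_p\tilde x_t,\ g(x_t)-p\rangle$
> &emsp;observe $y_t$; set $b_{z_t}\leftarrow b_{z_t}+(y_t-z_t)\tilde x_t^\top$
> **end for**

Ties are broken in a fixed order. A round takes one evaluation of $g$ and $O(|Z|kd)$ arithmetic operations.

**Lemma 2** (Steering bound). *Let $Z$ have margin $\Gamma$, and suppose $\mathbb E\|g(x)-\mu(x)\|\le\Gamma/12$. For every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$L_T\le\frac{8k|Z|}{\Gamma}\log\frac4\delta .$$

*The bound persists if a fresh coin makes each round exceptional with probability $\beta\le\Gamma/(8M)$. On an exceptional round, the context, the outcome, and the forecast within $Z$ may all be chosen arbitrarily.*

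For scalar outcomes, the two lemmas give $\mathrm{SReg}_T\le512R\tau^{-2}\log(4/\delta)$ at every horizon. The next theorem learns a suitable set from the data and uses a worst-case learner until it finds one.

**Theorem 3** (Main bound). *There is one forecaster, depending only on $d,k,R$, with the following properties.*

1. *On every steerable source, and in particular whenever $\nu(H)=0$,*
$$\sup_T\mathbb E\,\mathrm{SReg}_T<\infty,\qquad\mathbb E\,\mathrm{MC}_{1,T}=O(1/T).$$
2. *For $k=1$, on every oblivious sequence and at every horizon, $\mathrm{SReg}_T=\widetilde O(T^{1/3}d^{2/3})$ with probability at least $1-\delta$. The notation hides dependence on $R$ and logarithms of $T$ and $1/\delta$.*

Without knowledge of the source, bounded regret cannot be improved to vanishing regret. Consider two such scalar sources with the same context law and with outcomes in $[0,1/4]$ and $[3/4,1]$, respectively. On one of them, with probability at least $1/2$, the first forecast lies at least $1/4$ from the outcome interval. That bucket contributes at least $1/16$ forever.

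The data need not be stationary.

**Theorem 4** (Adaptive choice of sources). *Let $\mathcal D$ be a weakly closed convex set of steerable sources, each with a context density. Suppose an adversary chooses $D_t\in\mathcal D$ using the history, and $(x_t,y_t)$ is drawn from $D_t$. Some forecaster depending only on $\mathcal D$ has $\mathbb E L_T=O(\log T)$, and hence $\mathbb E\,\mathrm{SReg}_T=O(\log T)$, against every such adversary.*

## 5 Lower Bounds and the Rate of a Source

We now allow separable levels to have positive probability. Let $V_T(D)$ be the infimum of $\mathbb E\,\mathrm{SReg}_T$ over all randomized forecasters, including those that know $D$ and $T$.

**Regular sources.** A scalar source is *regular* if its context density is bounded below by a positive constant on $B$, the function $\mu$ is Lipschitz, the law $\nu$ is absolutely continuous, and $\mathrm{Var}(y\mid x)\ge\sigma^2$ for some $\sigma>0$.

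**Capacity.** Positive mass on $H$ does not by itself make a source hard, because buckets outside $H$ can take in some of that mass. For $\lambda>0$, obtain $D_\lambda$ by multiplying the context density by $\lambda$ on $\{\mu\in H\}$ and normalizing. With $\sup\varnothing=0$, define

$$\kappa(D)=\sup\{\lambda>0:\ D_\lambda\text{ has an exact predictor with }\mathbb P[z\in H]=0\}.$$

The definition gives $\kappa(D_\lambda)=\kappa(D)/\lambda$. At most one of these reweightings therefore has capacity one.

**Proposition 5** (Range of the capacity). *For a regular source, $\kappa=\infty$ if $\nu(H)=0$, and $\kappa=0$ if $\nu(H)=1$. In every other case, $0<\kappa<\infty$.*

**Theorem 6** (Rate of a regular source). *For every regular source $D$,*

$$V_T(D)=\begin{cases}\Theta(T^{1/3}),&\kappa(D)<1,\\ o(T^{1/3}),&\kappa(D)=1,\\ \Theta(1/T),&\kappa(D)>1.\end{cases}$$

*When $\kappa(D)>1$, the source is steerable, so Theorem 3 applies to it.*

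**Proof mechanism.** Forecasters with sublinear regret have an exact predictor as a subsequential limit. If $\kappa<1$, this limit puts mass on $H$. At almost every separable level, nearby separating hyperplanes force the separator to be comparable to $\mu-p$. It can then play the role of the identity comparator in the known lower bound. The forecaster might still issue values in small gaps of $H$, and the Lebesgue density theorem shows that these values carry little mass. A constant fraction of forecasts must consequently be accurate at scale $T^{-1/3}$, where label noise forces cube-root regret. Appendix B proves this lower bound. Appendix C proves the remaining claims.

The two results give a criterion stated only in terms of level sets.

**Corollary 7** (Dependence on the context density). *Fix a regular source, and consider all reweightings of its context density by factors bounded above and away from zero. If $\nu(H)=0$, all have optimal regret $\Theta(1/T)$. If $\nu(H)=1$, all have optimal regret $\Theta(T^{1/3})$. Otherwise both rates occur.*

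## 6 Generic Sources and Examples

### 6.1 Perturbations of smooth sources

At a regular point of $\mu$, separability confines the level set locally to a hyperplane. Almost any perturbation destroys this property.

**Proposition 8** (Genericity). *Suppose the contexts have a density that is positive on $B$.*

1. *Let $k=1$, $d\ge2$, and $\mu\in C^2$. For all but countably many $\varepsilon\in[0,1]$, the regression function $(1-\varepsilon)\mu+\varepsilon\|x\|^2$ has $\nu(H)=0$.*
2. *Let $d>k$ and $\mu\in C^d$. For Lebesgue almost every polynomial map $P$ of degree at most $d$ such that $\mu+P$ takes values in $[0,1]^k$, the regression function $\mu+P$ has $\nu(H)=0$.*

The second statement covers multiclass forecasting. On these sources the number of classes affects only the constant, although the general upper bound $\widetilde O(T^{k/(k+2)})$ approaches linear growth.

### 6.2 Flat and curved level sets

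**Monotone single-index models.** If $\mu(x)=\psi(\langle w,x\rangle)$ with $\psi$ monotone, then $H=[0,1]$. Every regular source of this form has rate $\Theta(T^{1/3})$. This includes nonconstant linear and logistic models.

**Convex regression functions.** Let $d\ge2$, let the context density be positive, and let $\mu$ be continuous and strictly convex. A separable level strictly inside the range of $\mu$ would make $\mu$ constant on a segment. The two extreme levels are null, so $\nu(H)=0$. Together with the previous example, this proves the claims about $\mu_\varepsilon$ in Section 1.

Now fix such a context density, a Lipschitz constant, and a positive strong convexity constant. The sources with these parameters form a convex family, which is weakly closed by the Arzelà–Ascoli theorem. Theorem 4 gives logarithmic regret even if the adversary picks a new member in every round.

## 7 Conclusion

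The cube-root growth of affine swap regret is caused by linearly separable levels of the regression function. When those levels are null, one forecaster has bounded regret while keeping the worst-case guarantee. For regular scalar sources, the capacity determines exactly when cube-root growth is necessary.

The constants depend on the source and cannot be uniform near a hard source. The universal forecaster is not claimed to be computationally efficient. The exact rate at $\kappa=1$ and a converse for vector outcomes remain open.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1. Constructing the prediction values

Appendix C needs a more general statement. Let $z$ be an exact predictor, and let $\mathcal E$ be an event on which $z=\mu(x)$. Define the continuous function

$$\gamma_{\mathcal E}(p)=\min_{\|\theta\|=1}\mathbb E\big[\mathbf 1_{\mathcal E}\langle\theta,v_p(x)\rangle_-\big].$$

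Let $\gamma_*$ be its maximum, attained at $p_*$.

**Lemma 9** (Margin from an exact predictor). *Suppose $\gamma_{\mathcal E}(z)>0$ almost surely. Then some $\tau\in(0,\gamma_*]$ satisfies $\mathbb P[\gamma_{\mathcal E}(z)<\tau]\le\gamma_*/(4M)$. For every such $\tau$, some set of $O_k(\tau^{-k})$ values has margin $\tau/2$.*

*Proof.* The hypothesis gives $\gamma_*>0$, and the probability tends to zero with $\tau$. This proves the first claim.

Let $Z$ be a maximal $\tau/(4\sqrt2)$-separated subset of $\{\gamma_{\mathcal E}\ge\tau\}$ that contains $p_*$. Its size is $O_k(\tau^{-k})$. Let $\bar z$ be a nearest point of $Z$ to $z$ when $\gamma_{\mathcal E}(z)\ge\tau$, and let $\bar z=p_*$ otherwise.

Fix $(\theta_p)_{p\in Z}$. Put $m=\max_{p\in Z}\gamma_{\mathcal E}(p)\|\theta_p\|$, attained at $q$, and let

$$S=\mathcal E\cap\{\langle\theta_q,v_q(x)\rangle<0\}.$$

Consider the rule that issues $q$ on $S$ and $\bar z$ elsewhere. Its contribution on $S$ is

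$$\mathbb E[\mathbf 1_S\langle\theta_q,v_q(x)\rangle]\le-\gamma_{\mathcal E}(q)\|\theta_q\|=-m.$$

Elsewhere, write $v_{\bar z}(x)=v_z(x)+(z-\bar z)\tilde x^\top$. Since $v_z(x)=0$ on $S$ and $\bar z$ is a function of $z$, exactness gives

$$\mathbb E[\mathbf 1_{S^c}\langle\theta_{\bar z},v_z(x)\rangle]=\mathbb E\langle\theta_{\bar z},v_z(x)\rangle=0.$$

The two cases in the definition of $\bar z$ bound the remaining term by

$$\mathbb E\big|\langle\theta_{\bar z},(z-\bar z)\tilde x^\top\rangle\big|\le\frac m\tau\cdot\frac{\tau}{4\sqrt2}\cdot\sqrt2+\frac m{\gamma_*}\cdot M\cdot\frac{\gamma_*}{4M}=\frac m2.$$

The pointwise minimum in (2) is at most the value of this rule. Its expectation is therefore at most $-m/2\le-(\tau/2)\max_p\|\theta_p\|$. □

Lemma 1 is the case $z=\mu(x)$, with $\mathcal E$ the whole space. For $k=1$, we have $|Z|\le1+4\sqrt2/\tau\le8/\tau$, because $\tau\le\sqrt2$.

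### A.2 Proof of Lemma 2. Negative drift

**Lemma 10** (One-step drift). *Let $0<a\le M$, $\eta=a/(2M^2)$, and $\Phi(b)=\cosh(\eta\|b\|)$ on a Euclidean space. If $\|\Delta\|\le M$ and $\mathbb E\langle b,\Delta\rangle\le-a\|b\|$, then*

$$\mathbb E\,\Phi(b+\Delta)\le(1-\eta a/2)\Phi(b)+\eta a. \tag{A.1}$$

*Proof.* The Hessian of $\Phi$ is at most $\eta^2\Phi I$. On the segment from $b$ to $b+\Delta$, we have $\Phi\le e^{\eta M}\Phi(b)\le2\Phi(b)$. The second-order Taylor term is thus at most $\eta^2M^2\Phi(b)=\eta a\Phi(b)/2$. The expected first-order term is at most $-\eta a\sinh(\eta\|b\|)\le-\eta a(\Phi(b)-1)$. □

Condition on the past, and write $b=(b_p)_{p\in Z}$, $N=|Z|$, and $s=\max_p\|b_p\|$. Replacing $\mu$ by $g$ changes each score by at most $\sqrt2s\|g(x)-\mu(x)\|$. On an ordinary round, the increment $\Delta$ of $b$ therefore satisfies

$$\mathbb E\langle b,\Delta\rangle\le-\Gamma s+2\sqrt2s\,\mathbb E\|g(x)-\mu(x)\|\le-\tfrac34\Gamma s.$$

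On an exceptional round, $\langle b,\Delta\rangle\le Ms$. Equation (2) implies $\Gamma\le M$, so $\beta\le1/8$. Averaging the two cases gives

$$\mathbb E\langle b,\Delta\rangle\le\big(-\tfrac78\cdot\tfrac34+\tfrac18\big)\Gamma s\le-\frac{\Gamma}{2\sqrt N}\|b\|.$$

Apply Lemma 10 with $a=\Gamma/(2\sqrt N)$. By induction, $\mathbb E\Phi(b)\le2$ at all times. Markov's inequality gives $\|b\|\le\eta^{-1}\log(4/\delta)$ with probability at least $1-\delta$. Finally, $L_T\le\sqrt N\|b\|$ and $\sqrt N/\eta=8kN/\Gamma$. □

**Remark 11** (Accuracy). When $\nu(H)=0$ and the source is known, bounded regret is compatible with nearly Bayes-optimal loss. In Lemma 9, take $z=\mu(x)$ and let $\mathcal E$ be an independent event of probability $\varepsilon$. The rule in that proof equals $\bar z$ outside $\mathcal E$. Steering on $\mathcal E$ and issuing $\bar z$ elsewhere thus has negative drift, and Lemma 10 applies. Since $\tau\le\gamma_*\le\varepsilon M$, the expected excess loss over the Bayes predictor is at most $k\varepsilon+k\varepsilon/4+\tau^2/32\le2k\varepsilon$ per round.

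### A.3 Proof of Theorem 3

**Candidates.** Enumerate all pairs $(Z_j,\mathcal P_j)$ consisting of a nonempty finite set of rational forecasts and a finite partition of $B$ by dyadic cubes. For $A\in\mathcal P_j$ and $p\in Z_j$, put

$$m_{A,p}(D)=\mathbb E_D[\mathbf 1_A(x)(y-p)\tilde x^\top],\qquad\Gamma_j(D)=\min_{\max_p\|\theta_p\|=1}\Big(-\sum_{A\in\mathcal P_j}\min_{p\in Z_j}\langle\theta_p,m_{A,p}(D)\rangle\Big).$$

For any two sources,

$$|\Gamma_j(D)-\Gamma_j(D')|\le e_j(D,D'):=\sum_{A,p}\|m_{A,p}(D)-m_{A,p}(D')\|. \tag{A.2}$$

Every steerable source has $\Gamma_j(D)>0$ for some $j$. Indeed, moving the points in (2) by at most $\varepsilon$ to distinct rational points lowers the margin by at most $\sqrt2\varepsilon$. Replacing each $v_p$ by its cell average lowers it by at most $\sum_p\mathbb E\|v_p-\mathbb E[v_p\mid\mathcal P_j]\|$. This sum tends to zero under refinement, by martingale convergence.

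**The fallback learner.** Anonymous (2026, Lemmas 1 and 3) gives, for each grid size $N$, a scalar learner that does not otherwise use the horizon. On every oblivious sequence of length $n\ge2$, with probability at least $1-\delta$, it satisfies

$$\mathrm{SReg}_n\le C_R\Big(\frac n{N^2}+Nd\log(C_Rn)+N\log\frac{N+1}\delta\Big).$$

Restart it in epochs of length $2^i$, with $N=\lceil(2^i/d)^{1/3}\rceil$. An epoch shorter than $d$ costs at most its length. Subadditivity and a union bound give regret $\widetilde O(T^{1/3}d^{2/3})$ on any oblivious sequence of length at most $T$. For $k>1$, let the fallback issue a constant.

**The forecaster.** Maintain residuals $b_p$ for steering rounds only. Let $\widehat D_t$ be the empirical law of all pairs seen before round $t$. Find the least $j<t$ with $\Gamma_j(\widehat D_t)\ge t^{-1/4}$. If it exists and $\sum_p\|b_p\|<t^{1/3}$, steer by issuing

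$$z_t\in\arg\min_{p\in Z_j}\langle b_p,m_{A,p}(\widehat D_t)\rangle,\qquad x_t\in A\in\mathcal P_j.$$

Otherwise pass the round to the fallback. After every round $t$,

$$\sum_p\|b_p\|\le t^{1/3}+M. \tag{A.3}$$

The data sequence alone determines which rounds go to the fallback, so its input is oblivious whenever the data are. Equation (A.3) and subadditivity prove part 2.

**Estimation errors are rare.** Fix a steerable $D$. The constants $c,C>0$ below depend on $D$ and may change between lines. Let $j_*$ be the least index with $\Gamma_*:=\Gamma_{j_*}(D)>0$. Call round $t$ *accurate* if

$$t>j_*,\qquad t^{-1/4}\le\Gamma_*/4,\qquad e_j(D,\widehat D_t)<t^{-1/4}\ \text{ for all }j\le j_*.$$

Hoeffding's inequality, applied to finitely many bounded coordinates, shows that round $t$ is inaccurate with probability at most $Ce^{-c\sqrt t}$. The total number $J$ of inaccurate rounds thus satisfies $\mathbb P[J\ge s]\le Ce^{-c\sqrt s}$.

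By (A.2), an accurate round selects $j_*$. Let $b^*_t$ collect the residuals indexed by $Z_{j_*}$ after round $t$, and put $N=|Z_{j_*}|$. On an accurate steering round,

$$\mathbb E[\langle b^*_{t-1},b^*_t-b^*_{t-1}\rangle\mid\text{past}]\le-(\Gamma_*-2t^{-1/4})\max_{p\in Z_{j_*}}\|b_p\|\le-\frac{\Gamma_*}{2\sqrt N}\|b^*_{t-1}\|.$$

Hence (A.1) holds on these rounds, with $a=\Gamma_*/(2\sqrt N)$. Fallback rounds leave $b^*$ unchanged. Using (A.3) on inaccurate rounds gives

$$\mathbb E\Phi(b^*_t)\le\mathbb E\Phi(b^*_{t-1})+\eta a+Ce^{-c\sqrt t}e^{\eta(t^{1/3}+M)}.$$

The last term is summable, so $\mathbb E\Phi(b^*_t)\le Ct$.

**Fallback rounds are rare.** Residuals outside $Z_{j_*}$ change only on inaccurate rounds. Therefore $\sum_p\|b_p\|\le\sqrt N\|b^*\|+MJ$. This sum is at least $t^{1/3}$ before round $t$ with probability at most $Cte^{-ct^{1/3}}+Ce^{-ct^{1/6}}$. Call a round *normal* if it is an accurate steering round. Normality is determined by the past, and round $t$ fails to be normal with probability at most $Ce^{-ct^{1/6}}$.

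**The residual is bounded.** Fix $T$. Let $\mathcal N_t$ be the event that all rounds in $(\lfloor T/2\rfloor,t]$ are normal, and put $u_t=\mathbb E[\Phi(b^*_t)\mathbf 1_{\mathcal N_t}]$. Equation (A.1) gives $u_t\le(1-\eta a/2)u_{t-1}+\eta a$. Consequently,

$$u_T\le2+CT(1-\eta a/2)^{T/2}\le C.$$

The complement of $\mathcal N_T$ has probability at most $CTe^{-cT^{1/6}}$, and $\|b^*_T\|\le MT$ always. Thus $\sup_T\mathbb E\|b^*_T\|<\infty$. For the full record, $L_T$ is at most $\sqrt N\|b^*_T\|$ plus $M$ times the number of rounds that are not normal. That number has finite expectation. Hence $\sup_T\mathbb EL_T<\infty$, which proves part 1. □

### A.4 Proof of Theorem 4

The set $\mathcal D$ is weakly compact because the sample space is compact. Its members give zero mass to dyadic boundaries, so every $\Gamma_j$ is continuous on $\mathcal D$. The relatively open sets $\{\Gamma_j>0\}$ cover $\mathcal D$. Compactness gives $J$ and $\Gamma>0$ with $\max_{j\le J}\Gamma_j(D)\ge\Gamma$ throughout $\mathcal D$.

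Keep a separate residual vector $b^j$ for each $j\le J$. An action consists of an index $j$ and a map $\pi:\mathcal P_j\to Z_j$. It issues the value assigned to the cell of $x_t$ and updates $b^j$. Use Lemma 10 with $a=\Gamma/\max_{j\le J}\sqrt{|Z_j|}$, and put $\Psi=\sum_{j\le J}\Phi(b^j)$.

Fix the current residuals. For each $D\in\mathcal D$, choose $j$ with $\Gamma_j(D)\ge\Gamma$, and let $\pi(A)$ minimize $\langle b^j_p,m_{A,p}(D)\rangle$. This action increases $\Psi$ by at most $\eta a$ in expectation. There are finitely many actions, and the expected increase is affine in $D$. By the minimax theorem, one distribution over actions attains the same bound for all $D\in\mathcal D$.

Playing this distribution in every round gives $\mathbb E\Psi\le J+\eta aT$. Jensen's inequality yields $\mathbb E\|b^j\|\le\eta^{-1}\log(2J+2\eta aT)$. The claim follows from $L_T\le\sum_j\sqrt{|Z_j|}\,\|b^j\|$. □

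## B Proof of the Lower Bound

Throughout this appendix, $D$ is regular. By continuity and positivity of the density, a separator $f$ at level $p$ satisfies $f(x)(\mu(x)-p)\ge0$ at every point of $B$. If $f$ vanishes at an interior point $x$, it takes both signs arbitrarily near $x$. Hence

$$x\in\operatorname{int}B,\quad f(x)=0\quad\Longrightarrow\quad\mu(x)=p. \tag{B.1}$$

### B.1 Geometry of separable levels

**Lemma 12** (Separable forecasts equal the mean). *Let $z$ be an exact predictor for $\mu$ under any absolutely continuous context law. Then $z=\mu(x)$ almost surely on $\{z\in H\}$.*

*Proof.* For almost every value $p\in H$ of $z$, the conditional law of $x$ is carried by $\operatorname{int}B$ and gives $v_p$ mean zero. For a separator $f$ at $p$, the nonnegative function $f(x)(\mu(x)-p)$ then has mean zero. It vanishes almost surely, and (B.1) gives $\mu(x)=p$. □

For an integer $C\ge2$, let $K_C$ consist of the levels $q\in[1/C,1-1/C]$ with two properties. First,

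$$\nu([q-r,q+r])\le Cr\quad\text{for all }r>0. \tag{B.2}$$

Second, some affine $f$ with parameter norm one satisfies, for all $x\in B$,

$$f(x)(\mu(x)-q)\ge\frac{(\mu(x)-q)^2}{C},\qquad|f(x)|\le C|\mu(x)-q|. \tag{B.3}$$

These conditions are closed in $(q,f)$, so $K_C$ is a compact subset of $H$.

**Lemma 13** (Separators are comparable to the mean). *We have $\nu(H\setminus\bigcup_CK_C)=0$.*

*Proof.* Since $\nu$ is absolutely continuous, $\nu$-almost every $q\in H$ has three properties. It lies strictly between $\min\mu$ and $\max\mu$, it is a Lebesgue density point of $H$, and the distribution function of $\nu$ has a finite derivative there. Fix such a $q$. The last property gives (B.2) with some constant $C'$.

Let $f$ be a separator at $q$ with parameter norm one. The sets $\{\mu>q\}$ and $\{\mu<q\}$ have positive volume. Thus $f$ takes values above $a$ and below $-a$ on $B$, for some $a>0$. The section $\Sigma=B\cap\{f=0\}$ meets the interior of $B$, and $\mu=q$ on $\Sigma$ by (B.1) and continuity. Moving from $x$ toward a point where $f$ has the opposite sign and magnitude at least $a$ gives $\operatorname{dist}(x,\Sigma)\le2|f(x)|/a$. Since $\mu$ is Lipschitz, the first inequality in (B.3) follows for large $C$.

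For the second inequality, the density of $H$ at $q$ gives $r_0>0$ such that $H$ meets $(q+r,q+2r)$ whenever $0<r\le r_0$. Suppose $f(x)>0$, so that $\mu(x)\ge q$. Take $r\in(0,r_0]$ with $\mu(x)-q\le r$, if there is one. Choose $q'\in H\cap(q+r,q+2r)$ and a separator $f'$ at $q'$.

On $\Sigma\cup\{x\}$ we have $\mu<q'$, and hence $f'\le0$. Almost every point of the cone $\operatorname{conv}(\Sigma\cup\{x\})$ therefore has $f>0$ and $f'<0$. At these points, $q\le\mu\le q'$. The cone has volume at least $f(x)\operatorname{vol}_{d-1}(\Sigma)/d$, where a point has zero-dimensional volume one. With $c_0$ the lower bound on the context density,

$$c_0f(x)\operatorname{vol}_{d-1}(\Sigma)/d\le\nu([q,q+2r])\le2C'r.$$

Taking the infimum over admissible $r$ proves the second inequality when $\mu(x)-q\le r_0$. Otherwise it follows from $|f|\le\sqrt2$. The case $f(x)<0$ is symmetric. Thus $q\in K_C$ for large $C$. □

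### B.2 Two estimates near a compact set of levels

Fix a nonempty $K=K_C$, and write $\rho(z)=\operatorname{dist}(z,K)$. Choose a nearest level $q(z)\in K$ and a function $f_z$ satisfying (B.3) at that level. Lexicographically least choices are Borel measurable. Put $u=\mu(x)-q(z)$.

**Gain from the separator.** For $0\le\alpha\le C^{-3}$, equation (B.3) gives

$$\begin{aligned}2\alpha f_z(x)(\mu(x)-z)-\alpha^2f_z(x)^2&\ge\alpha\big(u^2/C-2C|u|\rho(z)\big)\\&\ge\frac\alpha{2C}\big(u^2-4C^4\rho(z)^2\big).\end{aligned} \tag{B.4}$$

The left side is the conditional expected gain from replacing $z$ by $z+\alpha f_z(x)$. When $\rho(z)\le1/(2C)$, this replacement belongs to $\mathcal F$. Its parameter norm is at most $z+\alpha\le1-1/(2C)+C^{-3}\le1$.

**Small gaps reach little mass.** For fixed $\Lambda>0$, define the open set

$$U(\rho_0)=\bigcup_{z:\,0<\rho(z)<\rho_0}\big(z-(\Lambda+1)\rho(z),\ z+(\Lambda+1)\rho(z)\big).$$

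By the triangle inequality,

$$0<\rho(z)<\rho_0,\quad|u|<\Lambda\rho(z)\quad\Longrightarrow\quad\mu(x)\in U(\rho_0). \tag{B.5}$$

A point that lies in $U(\rho_0)$ for every $\rho_0>0$ belongs to the closed set $K$. For arbitrarily small $\rho$, its neighborhood of radius $(\Lambda+2)\rho$ contains an open interval of radius $\rho$ that misses $K$. It is therefore not a density point of $K$. The Lebesgue density theorem and absolute continuity give

$$\nu(U(\rho_0))\to0\quad\text{as }\rho_0\downarrow0. \tag{B.6}$$

### B.3 A limit of forecast records

Assume $\kappa(D)<1$. Suppose, for a contradiction, that along some sequence of horizons there are forecasters with

$$S_T:=\mathbb E\,\mathrm{SReg}_T=o(T^{1/3}).$$

Let $Q_T$ be the law of $(x_t,z_t)$ at an independent uniform time $t\le T$. Pass to a subsequence on which $Q_T$ converges weakly to some $Q$. Its context marginal is that of $D$.

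Every scalar record satisfies $\mathrm{MC}_{1,T}\le(3+\sqrt2R)\sqrt{\mathrm{SReg}_T/T}$ (Anonymous, 2026, Corollary 5). Hence $\mathbb EL_T=o(T)$. For every continuous $\psi:[0,1]\to\mathbb R^{1\times(d+1)}$,

$$\big|\mathbb E_{Q_T}\langle\psi(z),v_z(x)\rangle\big|=\frac1T\Big|\mathbb E\sum_p\langle\psi(p),b_p\rangle\Big|\le\frac{\|\psi\|_\infty\,\mathbb EL_T}T\to0.$$

The integrand is continuous, so $Q$ defines an exact predictor. Since $\kappa<1$, we have $Q[z\in H]>0$. By Lemma 12, the law of $z$ restricted to $H$ is at most $\nu$. Lemma 13 therefore gives a set $K=K_C$ with

$$m:=Q[z\in K]>0.$$

### B.4 A constant fraction of forecasts are accurate

Use the notation of Appendix B.2 for this $K$, and write $\rho_t=\rho(z_t)$ and $u_t=\mu(x_t)-q(z_t)$. Put $h=\varepsilon T^{-1/3}$, where the constant $\varepsilon>0$ will be chosen last. For large $T$, we have $S_T\le Th^2$ and $h\le1/(2C)$.

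Apply (B.4) with $\alpha=C^{-3}h^2/\max\{h,\rho(z)\}^2$ when $\rho(z)\le1/(2C)$, and leave other forecasts unchanged. This is an admissible replacement rule, so its expected gain is at most $S_T$. Rearranging gives

$$\mathbb E\sum_{t:\rho_t\le1/(2C)}\frac{u_t^2}{\max\{h,\rho_t\}^2}\le4C^4T+\frac{2C^4S_T}{h^2}\le6C^4T. \tag{B.7}$$

Choose $\Lambda$ with $6C^4/\Lambda^2\le m/8$. By (B.6), choose $\rho_0\le1/(2C)$ with $\nu(U(\rho_0))\le m/8$. The set $\{\rho<\rho_0\}$ is open and contains $K$. Weak convergence shows that, for large $T$, it receives at least $3mT/4$ forecasts in expectation.

Discard those with $|u_t|\ge\Lambda\max\{h,\rho_t\}$ and those with $\mu(x_t)\in U(\rho_0)$. Each group has expected size at most $mT/8$. By (B.5), every remaining round satisfies

$$\rho_t\le h,\qquad|u_t|<\Lambda h. \tag{B.8}$$

Call a round *close* if it satisfies (B.8). The expected number of close rounds is at least $mT/2$.

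### B.5 Label noise survives

Partition $\{z\in[0,1]:\rho(z)\le h\}$ into at most $2/h$ nonempty Borel sets $I$ of diameter at most $h$. Put

$$n_I=|\{t:z_t\in I\}|,\qquad X_I=\sum_{t:z_t\in I}(y_t-\mu(x_t)),\qquad n_0=\lceil C(\Lambda+3)Th\rceil.$$

Choose $q_I\in K$ within distance $h$ of some point of $I$. A close round with $z_t\in I$ has $|\mu(x_t)-q_I|\le(\Lambda+3)h$. Let $N_I$ count all rounds that satisfy this last inequality. It is binomial, with mean at most $n_0$ by (B.2). Thus $\mathbb E(N_I-n_0)_+\le\sqrt{n_0}$.

The number of close rounds in $I$ is at most $\min\{n_I,n_0\}+(N_I-n_0)_+$. For large $T$, it follows that

$$\sum_I\mathbb E\min\{n_I,n_0\}\ge\frac{mT}2-\frac{2\sqrt{n_0}}h\ge\frac{mT}4.$$

Each forecast precedes its label, so $X_I$ is the terminal value of a martingale. Stop it after $n_0$ selected terms, and call the result $W_I$. Conditional Jensen gives $\mathbb E|X_I|\ge\mathbb E|W_I|$. Orthogonality and Burkholder's inequality give

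$$\mathbb EW_I^2\ge\sigma^2\,\mathbb E\min\{n_I,n_0\},\qquad\mathbb EW_I^4\le C_0n_0^2,$$

with an absolute constant $C_0$. By Hölder's inequality,

$$\sum_I\mathbb E|X_I|\ge\frac{(\sum_I\mathbb EW_I^2)^{3/2}}{(\sum_I\mathbb EW_I^4)^{1/2}}\ge\frac{(\sigma^2mT/4)^{3/2}}{(2C_0n_0^2/h)^{1/2}}\ge c_1\sqrt{T/h}.$$

Equation (B.7) and Cauchy–Schwarz bound the displacement by

$$\mathbb E\sum_{t:\rho_t\le h}|\mu(x_t)-z_t|\le(\sqrt6C^2+1)Th=:C_1Th.$$

Neither $c_1>0$ nor $C_1$ depends on $\varepsilon$. Let $r_p=\sum_{t:z_t=p}(y_t-p)$, and let $n_p$ be the size of bucket $p$. For a sufficiently small $\varepsilon$ and all large $T$ in the subsequence,

$$\mathbb E\sum_p|r_p|\ge(c_1\varepsilon^{-1/2}-C_1\varepsilon)T^{2/3}\ge T^{2/3}.$$

Replacing each value by the average outcome in its bucket gives

$$\mathrm{SReg}_T\ge\sum_p\frac{r_p^2}{n_p}\ge\frac1T\Big(\sum_p|r_p|\Big)^2. \tag{B.9}$$

By Jensen's inequality, $S_T\ge T^{1/3}$, a contradiction. Therefore $\liminf_TT^{-1/3}V_T(D)>0$ whenever $\kappa(D)<1$. □

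## C Capacity and the Remaining Rates

The source is again regular. Define

$$\gamma_0(p)=\min_{\|\theta\|=1}\mathbb E\big[\mathbf 1\{\mu(x)\notin H\}\langle\theta,v_p(x)\rangle_-\big].$$

### C.1 Nonseparable contexts suffice for corrections

**Lemma 14** (Local nonseparability). *If $p\notin H$, then $\gamma_0(p)>0$.*

*Proof.* Constants separate every level outside $(\min\mu,\max\mu)$. Thus $p$ lies in that interval, and some neighborhood $(p-\varepsilon,p+\varepsilon)$ misses $H$. Suppose $\gamma_0(p)=0$. By continuity, some nonzero affine $f$ satisfies $f(x)(\mu(x)-p)\ge0$ whenever $|\mu(x)-p|<\varepsilon$.

Suppose also that some point has $f>0$ and $\mu<p$. On the connected set $B\cap\{f>0\}$, the function $\mu$ omits $(p-\varepsilon,p)$. Hence $\mu\le p-\varepsilon$ on that set and on its closure $B\cap\{f\ge0\}$. But $\mu$ takes a value in $(p,p+\varepsilon)$, necessarily at a point where $f\ge0$. This is a contradiction.

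Symmetrically, no point has $f<0$ and $\mu>p$. Then $f$ is a separator, which contradicts $p\notin H$. □

### C.2 Proof of Proposition 5

If $\nu(H)=0$, the Bayes predictor avoids $H$ under every $D_\lambda$. Thus $\kappa=\infty$.

**Positive capacity when $\nu(H)<1$.** Fix $p\notin H$. The convex set

$$\{\mathbb E[w(x)v_p(x)]:0\le w\le\mathbf 1\{\mu\notin H\}\}$$

has support function at least $\gamma_0(p)\|\theta\|$. By Lemma 14, it contains a neighborhood of zero. For small $\lambda>0$, some such $w$ therefore satisfies

$$\mathbb E[wv_p]+\lambda\,\mathbb E[\mathbf 1\{\mu\in H\}v_p]=0.$$

Issue $p$ when $\mu(x)\in H$. Otherwise issue $p$ with probability $w(x)$, and $\mu(x)$ with the remaining probability. This predictor avoids $H$ and is exact for $D_\lambda$. Hence $\kappa>0$.

**Sources carried by separable levels.** Suppose $\nu(H)>0$, and let $D_\infty$ be $D$ conditioned on $\mu(x)\in H$. We keep $H$ defined by $D$. Every exact predictor for $D_\infty$ lies in $H$ almost surely.

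To see this, let $(q,q')$ be one of the countably many components of $[0,1]\setminus H$, and let $f$ be a separator at $q$. Under $D_\infty$, almost surely $\mu(x)\notin[q,q']$ and $f(x)\ne0$. Thus $f(x)(\mu(x)-z)>0$ almost surely on $\{z\in(q,q')\}$. Exactness forces this event to be null. In particular, $\nu(H)=1$ implies $\kappa=0$.

**Finite capacity when $\nu(H)>0$.** Suppose that $\lambda_n\to\infty$ and that $Q_n$ is the law of an exact predictor for $D_{\lambda_n}$ avoiding $H$. A subsequence converges weakly to the law $Q$ of an exact predictor for $D_\infty$. The preceding paragraph and Lemmas 12 and 13 give $K=K_C$ with $m=Q[z\in K]>0$.

Under $Q_n$, we have $\rho(z)>0$ almost surely. Exactness and (B.4) give $\mathbb E[u^2\mid z]\le4C^4\rho(z)^2$. For $\lambda_n\ge1$, the density of $D_{\lambda_n}$ relative to $D$ is at most $1/\nu(H)$. Markov's inequality and (B.5) yield

$$Q_n[\rho(z)<\rho_0]\le\frac{4C^4}{\Lambda^2}+\frac{\nu(U(\rho_0))}{\nu(H)}.$$

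Choose $\Lambda$ large and then $\rho_0$ small. By (B.6), the right side falls below $m/2$. Weak convergence gives $\liminf_nQ_n[\rho(z)<\rho_0]\ge m$, a contradiction. □

### C.3 Completion of the proof of Theorem 6

**Capacity below one.** Appendix B gives the lower bound. For the upper bound, round $\mu(x_t)$ to the nearest multiple of $1/N$, and condition on the contexts. In each bucket, the regret is at most the squared norm of the projection of $(y_t-p)_t$ onto the affine functions. This projection has rank at most $d+1$. The noise terms are independent with variance at most $1/4$, and the rounding errors are at most $1/(2N)$. Over $n$ rounds,

$$\mathbb E\,\mathrm{SReg}_n\le\frac{(N+1)(d+1)}2+\frac n{2N^2}. \tag{C.1}$$

Taking $n=T$ and $N=\lceil T^{1/3}\rceil$ gives $V_T(D)=O(T^{1/3})$.

**Capacity above one.** Choose $\lambda>1$ such that $D_\lambda$ has an exact predictor $z'$ avoiding $H$. Put $w(x)=1$ if $\mu(x)\in H$, and $w(x)=1/\lambda$ otherwise. Given $x$, follow the conditional law of $z'$ with probability $w(x)$. On the complementary event $\mathcal E$, issue $\mu(x)$.

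Since $w\cdot D$ is proportional to $D_\lambda$, the resulting predictor $z$ is exact for $D$. It avoids $H$, and $\gamma_{\mathcal E}=(1-1/\lambda)\gamma_0$. Lemmas 14 and 9 give a finite set $Z$ with margin $\Gamma>0$. Thus $D$ is steerable.

Run Algorithm 1 with $g=\mu$, but in each round issue a uniform element of $Z$ with probability $\beta=\Gamma/(8M)$. The tail bound of Lemma 2 gives $\sup_T\mathbb EL_T^2<\infty$. For each $p\in Z$, the uniform draws contribute to $\sum_{t:z_t=p}\tilde x_t\tilde x_t^\top$ a sum of $T$ bounded i.i.d. matrices. Their mean $(\beta/|Z|)\,\mathbb E\tilde x\tilde x^\top$ is positive definite.

By Hoeffding's inequality, there is a $c>0$ such that all these sums are at least $cTI$, except with probability $O(e^{-cT})$. On this event, (1) gives $\mathrm{SReg}_T\le L_T^2/(cT)$. Otherwise $\mathrm{SReg}_T\le T$. Hence $V_T(D)=O(1/T)$.

For any forecaster, the last label gives $\mathbb E\,r_{z_T}^2\ge\sigma^2$. Equation (B.9) then shows that $V_T(D)\ge\sigma^2/T$.

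**Capacity equal to one.** Fix $\lambda\in(0,1)$. Divert each round with $\mu(x_t)\in H$ to the rounded Bayes predictor, independently with probability $1-\lambda$. Conditional on which rounds are diverted, the others are i.i.d. from $D_\lambda$. This source is regular and has capacity $1/\lambda>1$, so steering handles those rounds with bounded expected regret.

The expected number of diverted rounds is at most $(1-\lambda)T$. Apply (C.1) to them with $N=\lceil((1-\lambda)T)^{1/3}\rceil$. Subadditivity gives

$$\limsup_TT^{-1/3}V_T(D)\le\frac{d+2}2(1-\lambda)^{1/3}.$$

Letting $\lambda\uparrow1$ completes the proof. □

For Corollary 7, the stated reweightings preserve regularity, the set $H$, and whether $\nu(H)$ equals zero or one. Proposition 5 and Theorem 6 settle those two cases. Otherwise $\kappa(D_\lambda)=\kappa(D)/\lambda$ takes values on both sides of one.

## D Proof of Proposition 8

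Let $\mu$ be continuously differentiable, and let $f$ be a separator at $p$. The function $\langle f,\mu-p\rangle$ is nonnegative on $B$ and vanishes on $\{\mu=p\}$. At an interior point of this level set, its gradient is zero and equals $J_\mu^\top f$, where $J_\mu$ is the Jacobian of $\mu$. If $J_\mu(x)$ has rank $k$, it follows that $f$ vanishes on the level set near $x$. Thus, near any interior point of full rank with $\mu(x)\in H$, the level set lies in a hyperplane.

**Scalar perturbations.** For $\varepsilon<1$, the perturbed function is proportional to $g_s=\mu+s\|x\|^2/2$, where $s=2\varepsilon/(1-\varepsilon)$. Put $w_s=(-\partial_2g_s,\partial_1g_s,0,\ldots,0)$. If the level through an interior point $x$ is separable, then

$$w_s(x)^\top(\nabla^2\mu(x)+sI)\,w_s(x)=0.$$

This is immediate when $\nabla g_s(x)=0$. Otherwise the level set is locally a hyperplane tangent to $w_s(x)$, and the second derivative in that direction vanishes.

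The left side is a cubic in $s$ with leading coefficient $x_1^2+x_2^2$. Almost every $x$ therefore has a separable level for at most three values of $s$. Summed over any countable set of values of $s$, the probabilities $\nu(H)$ total at most three. Only countably many can be positive.

**Vector perturbations.** Suppose the last $k$ columns of $J_\mu(x)$ form an invertible matrix. The implicit function theorem gives a unique local curve $c(s)$ in the level set with $c(0)=x$ and $c_i(s)=x_i+s^i$ for $i\le d-k$. If $\mu(x)\in H$, the curve lies in a hyperplane, so

$$\det\big(c'(0),c''(0),\ldots,c^{(d)}(0)\big)=0.$$

By implicit differentiation, this determinant is a rational function of the derivatives of $\mu$ at $x$ of orders $1$ through $d$. Its denominator is a power of the determinant of the last $k$ columns. Multiply the numerator by that determinant to obtain a polynomial $\Pi$. It vanishes at every interior $x$ with $\mu(x)\in H$, whether or not those columns are invertible.

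The polynomial $\Pi$ is not identically zero. For the map with coordinates

$$u\mapsto(u_i-x_i)-(u_1-x_1)^i,\qquad i=d-k+1,\ldots,d,$$

the last $k$ columns form the identity and the curve is $x+(s,s^2,\ldots,s^d)$. Its determinant is nonzero.

For fixed $x$, the derivatives of a polynomial map $P$ of degree at most $d$ are a surjective linear function of its coefficients. Hence $\Pi$ vanishes on the derivatives of $\mu+P$ at $x$ only for a null set of $P$. By Fubini's theorem, for almost every $P$ it vanishes only on a null set of contexts. For these perturbations, $\nu(H)=0$. □
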